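# A Scalar Proof of the Sample Complexity Guarantees for Shapley Value Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapley values are usually estimated by sampling rows of an exponentially tall least squares problem. Chen et al. (2025) bounded the sample complexity of a family of such estimators, including KernelSHAP, for any sampling distribution, with or without replacement. Their proof rests on the matrix Bernstein inequality. We give a short, self-contained proof that needs no matrix concentration. The sampled problem is controlled by one fourth-moment computation and Jensen's inequality on a Euclidean ball, and both sampling schemes are treated at once. The argument also strengthens the theorem: the term $\eta\log(d/\delta)$ in the sample complexity becomes $\eta\,(1+\log(1/\delta)/d)$.

## 1 Introduction

A common way to explain a prediction is to divide it among the $d\ge2$ input features. Let $v(S)$ be the output of the model when only the features in $S\subseteq[d]$ are available. The Shapley value of feature $j$ is

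$$
\phi_j(v)=\sum_{S\subseteq[d]\setminus\{j\}}\frac{|S|!\,(d-|S|-1)!}{d!}\,\bigl(v(S\cup\{j\})-v(S)\bigr), \tag{1.1}
$$

and we write $\phi^*=\phi(v)$. Since (1.1) involves $2^d$ values of $v$, one samples a small number of them and asks how many are needed for a given accuracy.

### 1.1 Approximate Estimators and Their Analysis

**Regression-Based Estimation.** The vector $\phi^*$ solves a weighted least squares problem [CGKR88]. This fact underlies KernelSHAP [LL17], unbiased KernelSHAP [CL21] and LeverageSHAP [MW25]. Chen et al. [Che+25, Theorem 2.2] prove one guarantee for a framework containing all three.

The proofs in [MW25, Che+25] follow the standard plan for sampled regression [DMMS11]. A variance calculation controls the right-hand side of the normal equations, and an eigenvalue bound controls the sampled Gram matrix. The second step is the difficult one, and both papers obtain it from the matrix Bernstein inequality. Inequalities of that type are proved through Lieb's concavity theorem [Tro15], the Golden–Thompson inequality [AW02], or exchangeable pairs and trace inequalities [Mac+14].

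Later work addresses related questions. Li, Yu and Low [LYL26] sharpen the bounds for unbiased estimators when $v$ is bounded. Liu et al. [LLZT26] expand the mean squared error of ridge-penalized regression estimators.

**Lower Bounds on Eigenvalues.** Building on [AC11], Oliveira [Oli16] bounds the smallest eigenvalue of an i.i.d. sum under a fourth-moment condition. His method is to average scalar exponential bounds over directions. Mourtada [Mou22] averages over spherical caps, and Zhivotovskiy [Zhi21, Proposition 2] over nested Euclidean balls. The averaging in our Lemma A.3 is an elementary version of their idea. We also borrow Owen's description of Shapley weights as mixtures of coin tosses [Owe72]. None of these results is assumed in our proofs.

### 1.2 Our Contribution

We keep the standard variance calculation and replace the difficult step. Our observation is that shrinking the weights of the rows can only lower the Gram matrix. After a suitable shrinkage, a row is described by $d$ tosses of a coin with a random bias, and its fourth moment is easy to bound.

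- **No Matrix Concentration:** The eigenvalue bound is proved in full by two short lemmas, using only the inequalities of Markov and Jensen.
- **One Proof for Both Schemes:** In [Che+25], a multiplication bound, a subspace embedding and a regression bound are derived for each sampling scheme. Here the scheme enters only in the first lines of Lemma A.1.
- **A Stronger Guarantee:** The factor $\log d$ that comes from matrix concentration disappears. To our knowledge this is new, even for leverage score sampling.

Section 2 defines the estimators and states the results, and Section 3 discusses their scope. Appendix A contains the complete proofs.

## 2 The Estimation Framework and Its Guarantees

We recall the framework of [Che+25]. From now on, sums and matrix rows are indexed by the sets $\emptyset\ne S\subsetneq[d]$. We write $h=|S|$ and let $z_S\in\{0,1\}^d$ be the indicator vector of $S$. Fix $\lambda\in\mathbb R$ and a $d\times(d-1)$ matrix $Q$ with $Q^{\mathsf T}Q=I$ and $Q^{\mathsf T}\mathbf 1=0$. Put

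$$
a_S=Q^{\mathsf T}z_S,\qquad \kappa_S=\frac{(h-1)!\,(d-h-1)!}{(d-1)!},\qquad \alpha=\frac{v([d])-v(\emptyset)}{d}.
$$

The number $\kappa_S$ is $d/(d-1)$ times the kernel weight $k(S)$ of [Che+25]. The matrix $U$ and vector $b_\lambda$ of that paper therefore have rows and entries

$$
u_S=\sqrt{\kappa_S}\,a_S,\qquad (b_\lambda)_S=\sqrt{\kappa_S}\,\bigl(v(S)-v(\emptyset)-\lambda|S|\bigr).
$$

**Theorem 2.1** ([Che+25, Theorem 2.1]). *We have $U^{\mathsf T}U=I$ and $\phi^*=QU^{\mathsf T}b_\lambda+\alpha\mathbf 1$.*

We derive this directly from (1.1) in Appendix A.3.

### 2.1 The Two Randomized Estimators

Let $\Pi$ be a random sketching matrix, which selects and rescales rows.

1. **Regression:** $\phi^{\mathrm R}_\lambda=Q\hat x+\alpha\mathbf 1$, where $\hat x$ is any minimizer of $\|\Pi(Ux-b_\lambda)\|^2$.
2. **Matrix-Vector Multiplication:** $\phi^{\mathrm M}_\lambda=QU^{\mathsf T}\Pi^{\mathsf T}\Pi\,b_\lambda+\alpha\mathbf 1$.

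### 2.2 The Two Sampling Schemes

Let $(p_S)$ be any probability distribution with all $p_S>0$, and let $e_S$ denote a standard basis vector.

1. **With Replacement:** Draw $S_1,\dots,S_m$ independently from $(p_S)$. Row $j$ of $\Pi$ is $e_{S_j}^{\mathsf T}/\sqrt{mp_{S_j}}$.
2. **Without Replacement:** Put $q_S=\min\{1,\rho p_S\}$, with $\rho>0$ chosen so that $\sum_Sq_S=m$. Independently for each $S$, include the row $e_S^{\mathsf T}/\sqrt{q_S}$ with probability $q_S$.

In the second scheme, $m\le 2^d-2$ is the expected number of rows. At $m=2^d-2$ every row is kept and both estimators are exact.

### 2.3 Guarantees on the Approximation Error

As in [Che+25], define

$$
\eta=\max_S\frac{\|u_S\|^2}{p_S},\qquad \gamma(r)=\sum_S\frac{\|u_S\|^2}{p_S}\,r_S^2,\qquad P_U=I-UU^{\mathsf T}.
$$

**Theorem 2.2.** *Let $\varepsilon>0$, $\delta\in(0,1)$ and $\lambda\in\mathbb R$. Under either sampling scheme,*

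$$
m\ge\frac{18\,\gamma(P_Ub_\lambda)}{\delta\varepsilon^2}+960\,\eta\Bigl(1+\frac{\log(1/\delta)}{d}\Bigr)
\quad\text{implies}\quad
\mathbb P\bigl[\|\phi^*-\phi^{\mathrm R}_\lambda\|<\varepsilon\bigr]>1-\delta,
$$

*and*

$$
m\ge\frac{2\,\gamma(b_\lambda)}{\delta\varepsilon^2}
\quad\text{implies}\quad
\mathbb P\bigl[\|\phi^*-\phi^{\mathrm M}_\lambda\|<\varepsilon\bigr]>1-\delta.
$$

The main theorem of [Che+25] asserts the same conclusions with

$$
m=O\Bigl(\frac{\gamma(P_Ub_\lambda)}{\delta\varepsilon^2}+\eta\log\frac d\delta\Bigr)
\qquad\text{and}\qquad
m=O\Bigl(\frac{\gamma(b_\lambda)}{\delta\varepsilon^2}\Bigr),
$$

respectively. It follows in full from Theorem 2.2, because $1+\log(1/\delta)/d\le2\log(d/\delta)$ for $d\ge2$. Table 1 compares the two results.

| Sampling distribution | $\eta$ | [Che+25] | Theorem 2.2 |
|---|---|---|---|
| Kernel weights | $d\log d$ | $d\log d\,\log(d/\delta)$ | $(d+\log(1/\delta))\log d$ |
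| Leverage scores, modified row norms | $d$ | $d\log(d/\delta)$ | $d+\log(1/\delta)$ |

**Table 1.** Order of the second term in the regression bound. The values of $\eta$ are from [Che+25, Table 1].

## 3 Discussion

For a general matrix with orthonormal columns, row sampling needs a factor $\log d$, as the coupon collector problem shows. The rows of the Shapley matrix are spread over many directions. This is why scalar estimates suffice here, and why they give a better order.

**Limitations.** Lemma A.3 is specific to the Shapley matrix. It gives only the lower eigenvalue bound, which is all that Theorem 2.2 requires. The constant 960 was chosen to keep the proof short, so the gain in Table 1 is asymptotic and does not give smaller sample sizes at practical values of $d$.

**Future Work.** Implementations often fix the number of sampled sets of each size [MW25]. The sampling scheme enters our proof only through Lemma A.1, so an analogue of that lemma would extend the guarantee to such designs.

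## A Proofs of the Main Results

### A.1 Notation

In both schemes $\Pi^{\mathsf T}\Pi$ is diagonal, with random entries $w_S\ge0$. The sampled Gram matrix is

$$
G=U^{\mathsf T}\Pi^{\mathsf T}\Pi U=\sum_Sw_S\kappa_S\,a_Sa_S^{\mathsf T}.
$$

For a deterministic family $f=(f_S)$ of numbers or vectors, put

$$
\Delta(f)=\sum_S(w_S-1)f_S,\qquad \sigma^2(f)=\sum_S\frac{\|f_S\|^2}{mp_S}.
$$

Since $Qa_S=z_S-\frac hd\mathbf 1$, we have $\|a_S\|^2=h(d-h)/d$. Define the shrinkage factors $c_S$ and the shrunken weights $\mu_S$ by

$$
c_S=\frac{\|a_S\|^2}{d+1}\le\frac14,\qquad
\mu_S=c_S\kappa_S=\frac{\|u_S\|^2}{d+1}=\frac{h!\,(d-h)!}{(d+1)!}. \tag{A.1}
$$

We write $\operatorname{avg}_{y\in A}$ for the average over $A$ with respect to volume.

### A.2 Proofs from Scalar Probability

**Proof Sketch:** Lemmas A.1 and A.2 show that the sample is exponentially unlikely to neglect any fixed direction. If the sample neglects some direction $x$, the loss also shows in an average over the unit ball around $x$. That ball fills a fraction $2^{1-d}$ of the fixed ball of radius 2, so Markov's inequality handles all $x$ at once.

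#### A.2.1 The Sampling Error

**Lemma A.1.** *Under either scheme, $\mathbb E\|\Delta(f)\|^2\le\sigma^2(f)$. If the $f_S$ are real numbers with $f_S\le mp_S$ for all $S$, then also $\mathbb E\,e^{\Delta(f)}\le e^{\sigma^2(f)}$.*

*Proof.* With replacement, let $X_j=f_{S_j}/(mp_{S_j})$. Without replacement, let the $X_j$ be the variables $w_Sf_S$ with $q_S<1$. For these sets $q_S=\rho p_S\ge mp_S$, since $m=\sum_Sq_S\le\rho$. For the remaining sets $w_S=1$. In both cases the $X_j$ are independent, and

$$
\Delta(f)=\sum_j(X_j-\mathbb EX_j),\qquad \sum_j\mathbb E\|X_j\|^2\le\sigma^2(f).
$$

The first claim follows by adding variances.

If $f_S\le mp_S$ for all $S$, then $X_j\le1$. Since $e^s\le1+s+s^2$ for all $s\le1$, we get $\mathbb Ee^{X_j}\le\exp(\mathbb EX_j+\mathbb EX_j^2)$. Multiplying over $j$ gives the second claim. ∎

#### A.2.2 Moments of a Random Coalition

**Lemma A.2.** *We have $\sum_S\mu_S\le1$, and for every $y\in\mathbb R^{d-1}$,*

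$$
\sum_S\mu_S\langle a_S,y\rangle^2=\frac{\|y\|^2}{6},\qquad
\sum_S\mu_S\langle a_S,y\rangle^4\le\frac{\|y\|^4}{10}.
$$

*Proof.* Draw $\theta$ uniformly from $[0,1]$, and then draw $\zeta\in\{0,1\}^d$ with independent Bernoulli$(\theta)$ entries. Then

$$
\mathbb P[\zeta=z_S]=\int_0^1\theta^h(1-\theta)^{d-h}\,\mathrm d\theta=\mu_S,
$$

which gives the first claim.

Let $\xi=Qy$, so that $\|\xi\|=\|y\|$ and $\sum_i\xi_i=0$. The variable $L=\langle\zeta,\xi\rangle=\sum_i\xi_i(\zeta_i-\theta)$ equals $\langle a_S,y\rangle$ when $\zeta=z_S$, and it vanishes when $\zeta$ is $\mathbf 0$ or $\mathbf 1$. The two sums are therefore $\mathbb EL^2$ and $\mathbb EL^4$. Given $\theta$, the variables $\zeta_i-\theta$ are independent and centered. Hence $\mathbb EL^2=\mathbb E[\theta(1-\theta)]\,\|\xi\|^2=\|y\|^2/6$, and

$$
\mathbb EL^4=\underbrace{\mathbb E\bigl[\theta(1-\theta)^4+(1-\theta)\theta^4\bigr]}_{1/15}\sum_i\xi_i^4
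+\underbrace{3\,\mathbb E\bigl[\theta^2(1-\theta)^2\bigr]}_{1/10}\sum_{i\ne j}\xi_i^2\xi_j^2\le\frac{\|y\|^4}{10}.\qquad∎
$$

#### A.2.3 The Smallest Eigenvalue

**Lemma A.3.** *Under either scheme, $\mathbb P[\lambda_{\min}(G)\le1/3]\le2^{d-1}e^{-md/(960\eta)}$.*

*Proof.* Let $B$ be the unit ball of $\mathbb R^{d-1}$. A uniform point of $B$ has mean zero and covariance $I/(d+1)$, so for every $x$,

$$
\operatorname{avg}_{y\in x+B}\langle a_S,y\rangle^2=\langle a_S,x\rangle^2+c_S. \tag{A.2}
$$

Let $t=md/(40\eta)$. By (A.1) and the definition of $\eta$, we have $t\mu_S\le mp_S/40$. Define

$$
f_S(y)=t\mu_S\bigl(c_S-\langle a_S,y\rangle^2\bigr),\qquad
Z=\operatorname{avg}_{y\in2B}\,e^{\Delta(f(y))}.
$$

Then $f_S(y)\le mp_S$. For $\|y\|\le2$, Lemma A.2 gives

$$
\sigma^2(f(y))\le\frac t{40}\sum_S\mu_S\bigl(c_S^2+\langle a_S,y\rangle^4\bigr)
\le\frac t{40}\Bigl(\frac1{16}+\frac{16}{10}\Bigr)\le\frac t{24}.
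$$

Hence $\mathbb EZ\le e^{t/24}$ by Lemma A.1.

Now fix a sample for which some unit vector $x$ satisfies $x^{\mathsf T}Gx\le1/3$. By (A.2), Lemma A.2 and $\mu_S\le\kappa_S/4$,

$$
\operatorname{avg}_{y\in x+B}\Delta(f(y))=t\sum_S(1-w_S)\,\mu_S\langle a_S,x\rangle^2
\ge\frac t6-\frac t4\,x^{\mathsf T}Gx\ge\frac t{12}.
$$

The ball $x+B$ lies in $2B$ and has a fraction $2^{1-d}$ of its volume. Jensen's inequality on $x+B$ therefore gives $Z\ge2^{1-d}e^{t/12}$. By Markov's inequality, this has probability at most $2^{d-1}e^{-t/24}$. ∎

### A.3 Proofs for the Estimators

**Proof of Theorem 2.1.** Let $g$ be any value function. For $\emptyset\ne S\subsetneq[d]$, the coefficient of $g(S)$ in $\phi_j(g)$ is $\kappa_S(1-h/d)$ if $j\in S$, and $-\kappa_Sh/d$ otherwise. This is the $j$-th entry of $\kappa_SQa_S$, so (1.1) reads

$$
\phi(g)=\frac{g([d])-g(\emptyset)}{d}\,\mathbf 1+Q\sum_S\kappa_S\,g(S)\,a_S. \tag{A.3}
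$$

The weights in (1.1) sum to one, so an additive function $g(S)=\sum_{i\in S}\xi_i$ has $\phi(g)=\xi$. With $\xi=Qx$, (A.3) becomes $Qx=QU^{\mathsf T}Ux$ for every $x$. Thus $U^{\mathsf T}U=I$.

With $g(S)=v(S)-v(\emptyset)-\lambda|S|$, (A.3) becomes $\phi^*-\lambda\mathbf 1=(\alpha-\lambda)\mathbf 1+QU^{\mathsf T}b_\lambda$, which is the second claim. ∎

**Proof of Theorem 2.2.** For any fixed vector $r$, Lemma A.1 with $f_S=r_Su_S$ gives

$$
\mathbb E\,\|U^{\mathsf T}\Pi^{\mathsf T}\Pi r-U^{\mathsf T}r\|^2\le\gamma(r)/m. \tag{A.4}
$$

**Matrix-Vector Multiplication:** Take $r=b_\lambda$. Since $Q$ preserves norms, Theorem 2.1 shows that the norm in (A.4) is $\|\phi^{\mathrm M}_\lambda-\phi^*\|$. By Markov's inequality, the failure probability is at most $\gamma(b_\lambda)/(m\varepsilon^2)\le\delta/2<\delta$.

**Regression:** Let $x^*=U^{\mathsf T}b_\lambda$ and $r=P_Ub_\lambda=b_\lambda-Ux^*$. By Theorem 2.1, $U^{\mathsf T}r=0$ and $\|\phi^{\mathrm R}_\lambda-\phi^*\|=\|\hat x-x^*\|$. The normal equations for $\hat x$ give

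$$
G(\hat x-x^*)=U^{\mathsf T}\Pi^{\mathsf T}\Pi r.
$$

If $\|\hat x-x^*\|\ge\varepsilon$, then either $\|U^{\mathsf T}\Pi^{\mathsf T}\Pi r\|\ge\varepsilon/3$ or $\lambda_{\min}(G)\le1/3$. By (A.4), Markov's inequality, Lemma A.3 and the assumption on $m$,

$$
\mathbb P\bigl[\|\phi^{\mathrm R}_\lambda-\phi^*\|\ge\varepsilon\bigr]
\le\frac{9\,\gamma(P_Ub_\lambda)}{m\varepsilon^2}+2^{d-1}e^{-md/(960\eta)}
\le\frac\delta2+\frac\delta2\Bigl(\frac2e\Bigr)^{d}<\delta.\qquad∎
$$
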